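# Computing Every Definite Root of a Definite Clause

Claude

*Autonomous unpublished manuscript*

## Abstract

A clause $C$ is an $n$th root of a clause $G$ when $G$ results from resolving together $n$ copies of $C$, one at a time and without factoring. Muggleton gave a non-deterministic algorithm for $n$th roots. It must be told $n$, and it must guess the terms and literals which resolution has erased. In this paper both requirements are removed for definite clauses. A deterministic algorithm is given which takes only a definite clause $G$, always halts, and lists every definite root of $G$. With each root it returns the exact set of admissible values of $n$, which is shown to be ultimately periodic. This holds for arbitrary function symbols and any number of recursive literals, although implication between such clauses is undecidable. The main step is a bound, polynomial in the size of $G$ and independent of $n$, on the depth of every term in a derivation of $G$ from one definite clause. For arbitrary clauses all $n$th roots can be listed when $n$ is given, and deciding whether one exists is NP-complete for each fixed $n\geq 2$.

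## 1 Introduction

Muggleton [12] introduced roots of clauses to recover generalisations which θ-subsumption misses. The standard example, due to Plotkin [15], is

$$
\begin{aligned}
C &= p(f(X)) \leftarrow p(X)\\
G &= p(f(f(X))) \leftarrow p(X).
\end{aligned}
$$

Here $C$ does not θ-subsume $G$, but two copies of $C$ resolve to give $G$. Thus $C$ is a square root of $G$. Appendix A fixes the logical terminology used below.

The main theorem of [12] (Theorem 26) concerns a non-deterministic algorithm which is given $G$ and $n$. It states that if $G$ is an $n$th power of $C$, then some run of the algorithm returns $C$. Two difficulties are left unresolved in Sections 5.6 and 6.1 of that paper. Firstly, resolution can erase terms and merge literals, so the algorithm must guess one of infinitely many flattenings of $G$. Secondly, $n$ is not known in practice. Muggleton suggests finding it by counting symbols, but notes that the same losses interfere with the count.

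The following results are proved here, with roots defined as in [12]. Throughout, $N\geq1$ is the number of symbol occurrences in $G$, and alphabetic variants are identified.

1. **Definite clauses, $n$ unknown.** All definite roots of a definite clause $G$ can be computed from $G$ alone. For each root, the set of $n$ for which it is an $n$th root is ultimately periodic and can also be computed (Theorem 15). In particular it is decidable whether one definite clause is a power of another.
2. **Arbitrary clauses, $n$ given.** All $n$th roots of $G$ can be computed (Corollary 6). The largest possible number of roots, over all $n$ together, is $2^{2^{\Theta(N\log N)}}$ (Theorem 5). For each fixed $n\geq2$ the existence of an $n$th root is NP-complete (Theorem 16).
3. **Two clauses.** It is undecidable whether a given clause can be derived by resolution from two given definite clauses (Theorem 18).

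The first result is the main one. Its proof occupies Sections 5 and 6, and in Section 7 it is applied to inverting implication.

## 2 Roots and undecidability

Lapointe and Matwin [8] and Aha et al. [1] construct recursive clauses of restricted forms by comparing subterms. Idestam-Almquist's recursive anti-unification finds certain clauses whose powers θ-subsume given examples. Surapholchai et al. [17] discuss cases in which it fails.

There are strong limits on all such methods. Schmidt-Schauss [16] proved that implication between clauses is undecidable, though decidable when the implying clause has at most two literals. Marcinkowski and Pacholski [11] proved it undecidable for definite clauses, even when the implying clause has only two body atoms. It is therefore undecidable whether some power of a definite clause *θ-subsumes* a given clause. Idestam-Almquist [7] obtains a decidable approximation, T-implication, by restricting substitutions to a finite set of terms chosen in advance. The powers defined in [7] allow factoring and so differ from those of [12].

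This paper shows that it is decidable whether some power of a definite clause *equals* a given clause. No restriction is placed on the terms, and a sufficient bound on them is derived instead. The author knows of no earlier decision procedure for this question over all definite clauses.

Some of the tools have familiar sources. Section 5 treats unification as connectivity in a graph, as is usual in unification algorithms [14]. Related analyses of repeated use of one rule appear in Devienne's weighted graphs [2] and in the derivation trees of [11]. The last step of the depth bound is a pumping argument of the kind used for pushdown automata.

## 3 Derivations and their equations

**Definition 1 (Powers, roots and orders)** *For a set of clauses $\Sigma$ let $\mathcal L^1(\Sigma)=\Sigma$, and let $\mathcal L^{t+1}(\Sigma)$ consist of the resolvents of a clause in $\mathcal L^t(\Sigma)$ with a clause in $\Sigma$. If $G\in\mathcal L^n(\{C\})$ then $G$ is an $n$th power of $C$, and $C$ is an $n$th root of $G$, or a root of order $n$.*

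A derivation of an $n$th power $G$ uses variable-disjoint copies $C_1,\dots,C_n$ of $C$. It produces clauses $F_1=C_1,F_2,\dots,F_n=G$, where step $t$ resolves $F_t$ with $C_{t+1}$ using an mgu $\delta_t$. Put $\theta_t=\delta_1\cdots\delta_{t-1}$ and $\theta=\theta_n$.

Since clauses are sets, one literal of $F_t$ may have several origins. An *occurrence* is a literal of one of the copies, tagged with that copy. It is *live* from the time its copy is introduced until it is removed.

Suppose step $t$ resolves on $L\in F_t$ and $l\in C_{t+1}$. The step removes $l$, together with every live occurrence $o$ of the first $t$ copies for which $o\theta_t=L$. Choose one such $o$. The *equation of step $t$* equates the atoms of $o$ and $l$. By induction,

$$F_t=\{o\theta_t : o \text{ is live in the first } t \text{ copies after } t-1 \text{ steps}\},$$

and $\theta_t$ is an mgu of the first $t-1$ equations.

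**Lemma 2 (Idle variables survive)** *A variable $x$ occurs in $G$ in either of the following cases.*

*(a) It occurs in some copy and in no equation.*

*(b) It occurs in $F_t$, and it occurs in none of the equations of steps $t,\dots,n-1$ after $\theta_t$ has been applied to them.*

**Proof.** An mgu involves only variables of the atoms being unified. By induction over the remaining steps, $x$ therefore occurs in no literal resolved upon and in no mgu. A literal containing $x$ is thus carried through each step and still contains $x$ afterwards. ∎

The next lemma is the syntactic counterpart of a lemma of Gottlob [5]. Write $C^+$ and $C^-$ for the positive and negative literals of $C$.

**Lemma 3 (Each sign survives)** *If $F$ is a power of $C$ then $C^+$ θ-subsumes $F^+$ and $C^-$ θ-subsumes $F^-$.*

**Proof.** A resolvent contains an instance of the whole positive part of the parent which supplied the negative resolved literal. It also contains an instance of the whole negative part of the other parent. The lemma follows by induction. ∎

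## 4 Constructing the roots of a given order

The clauses in this section need not be definite.

**Definition 4 (Candidates)** *A candidate for $G$ is a clause which uses only the predicate and function symbols of $G$, has at most $2N$ variables, and has at most $N$ symbol occurrences in each literal.*

**Theorem 5 (Number of roots)** *Every root of $G$, of any order, is a candidate for $G$. Hence $G$ has at most $2^{2(3N+1)^N}$ roots. Conversely, for each $m\geq1$ there is a function-free definite clause of size $5m+7$ which has at least $2^{m^m}-1$ definite $n$th roots for every $n\geq2$.*

**Proof.** Let $C$ be an $n$th root of $G$. The case $n=1$ is immediate, so let $n\geq2$. By Lemma 3 every literal of $C$ has an instance in $G$. This gives the conditions on symbols and literal size.

The literal resolved upon in the last copy has at most $N$ variables. All other variables of that copy occur in $G$, by Lemma 2(a). So $C$ has at most $2N$ variables. A literal of a candidate is a sign followed by at most $N$ symbols from an alphabet of size at most $3N$. There are at most $2(3N+1)^N$ such literals, which gives the upper bound.

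For the lower bound let $\bar X$ stand for $X_1,\dots,X_m$ and $\bar Y$ for $m$ repetitions of $Y$. For any non-empty set $Q$ of atoms of the form $q(X_{i_1},\dots,X_{i_m})$ put

$$
\begin{aligned}
C_Q &= p(U,Y,\bar X,\bar Y)\leftarrow p(V,Y,\bar Y,\bar X),\ Q\\
G &= p(U,Y,\bar Y,\bar Y)\leftarrow p(V,Y,\bar Y,\bar Y),\ q(\bar Y).
\end{aligned}
$$

Self-resolving $C_Q$ identifies $Y$ and all the $X_i$ of both copies, and gives $G$. Resolving the body of $G$ with a further copy gives $G$ again. The clauses $C_Q$ are not variants of one another, because a renaming which preserves the head fixes each $X_i$. ∎

**Corollary 6 (All roots of a given order)** *All $n$th roots of an arbitrary clause $G$ can be computed from $G$ and $n$.*

**Proof.** For each of the finitely many candidates $C$, compute the finite set $\mathcal L^n(\{C\})$ and test whether it contains $G$. ∎

Corollary 6 gives no way to reject a candidate when $n$ is unknown. The atoms resolved upon need not appear in $G$, so it seems possible that a derivation might build very large terms and later discard them. The next section rules this out for definite clauses.

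## 5 Bounding the clauses in a derivation

Throughout this section

$$C = H\leftarrow B_1,\dots,B_k$$

is a definite clause, and a derivation of $G$ from $n$ copies of $C$ is fixed. The atoms of copy $c$ are written $H^c$ and $B_i^c$. The clause $G$ has at most $N-1$ variables, and its atoms have depth at most $N-1$. A term is called *deep* if its depth is at least $N$. A deep term is not a variable and does not occur in $G$.

### 5.1 The derivation tree

Each step removes exactly one head. If a step removes the body occurrence $B_i^c$, let $next(c,i)$ be the copy whose head it removes. For every $c$ and $i$,

$$
B_i^c\theta=H^{next(c,i)}\theta \ \text{ if } next(c,i) \text{ is defined, and otherwise } B_i^c\theta \text{ is in the body of } G. \tag{1}
$$

Arrange the copies in a line as they are introduced. A new copy goes at the end if its head is resolved upon, and at the front otherwise. Then $next(c,i)$ always lies after $c$. Consequently **there is no infinite sequence of $next$ moves**.

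The equation of each step has the form $B_i^c=H^{c'}$. Call $c'$ the $i$th child of $c$. This arranges the copies in a tree $T$, whose root is the copy with the surviving head. Each copy is identified with the word over $\{1,\dots,k\}$ which leads to it from the root. If $ci\in T$ then $next(c,i)=ci$. Because literals merge, $next(c,i)$ may also be defined when $ci\notin T$.

More generally a *tree* is any finite, non-empty, prefix-closed set $S$ of words. Take a separate copy of $C$ for each $w\in S$. The *equations of $S$* are $B_i^w=H^{wi}$ for $wi\in S$. Thus $\theta$ is an mgu of the equations of $T$.

Put $b=2N^2$. A tree with at most $N$ nodes has at most $N-1$ equations, and by Theorem 5 these contain at most $2N(N-1)$ symbol occurrences. The facts in Appendix A then give the following.

$$
\text{Under an mgu for a tree with at most } N \text{ nodes, each atom has depth at most } b \text{ and at most } b \text{ variables.} \tag{2}
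$$

### 5.2 The graph of places

Let $\varepsilon$ be the empty word. Write $L_\varepsilon=H$ and $L_i=B_i$, and let $a,a'$ range over $\varepsilon,1,\dots,k$.

**Definition 7 (Graph of places)** *The vertices of the undirected graph $\Gamma$ are the pairs $(w,\alpha)$, where $w$ is a word over $\{1,\dots,k\}$ and $\alpha$ is a finite sequence of positive integers. The following edges and marks belong to the word $u$.*

1. *If one variable occurs at place $p$ of $L_a$ and at place $q$ of $L_{a'}$, then for every sequence $\beta$ an edge joins $(ua,p\beta)$ to $(ua',q\beta)$.*
2. *If a predicate or function symbol $f$ occurs at place $p$ of $L_a$, then $(ua,p)$ carries the mark $f$.*

*For a tree $S$, the graph $\Gamma_S$ retains only the edges and marks which belong to words of $S$.*

Two properties follow directly from the definition.

**(P1)** Appending a fixed sequence $\beta$ to every place on a path gives another path.

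**(P2)** The edges and marks at $(w,\alpha)$ belong to $w$ or to the parent of $w$. Suppose a path starts at a word properly extending $u$. Until it first reaches a vertex $(u,\cdot)$, it uses only edges belonging to words with prefix $u$. Deleting this prefix maps the edges and marks belonging to such words onto those of $\Gamma$.

Suppose the equations of $S$ have an mgu $\mu$. For $u\in S$ the *$S$-value* of $(ua,\alpha)$ is the subterm of $L_a^u\mu$ at $\alpha$, if that place exists. The equations make this unambiguous.

**Lemma 8 (Components and most general unifiers)** *Let $K$ be a component of $\Gamma_S$ containing a vertex with $S$-value $\tau$. Then every vertex of $K$ has $S$-value $\tau$. If $K$ carries a mark $f$, then $f$ is the outermost symbol of $\tau$. If $K$ carries no mark, then $\tau$ is a variable and $K$ contains every vertex with $S$-value $\tau$.*

**Proof.** The ends of an edge address the same place within the value of the same variable. This gives the first assertion, and the second follows.

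Suppose $K$ has no mark, and let $W$ be a new variable. Define $\mu'$ as follows. For a variable $x$ at place $p$ of $L_a^u$, obtain $x\mu'$ from $x\mu$ by putting $W$ at every place $\beta$ with $(ua,p\beta)\in K$. The edges ensure that this does not depend on the chosen occurrence of $x$. No two of these places are nested, since each holds $\tau$.

As $K$ has no mark, each $\alpha$ with $(ua,\alpha)\in K$ lies at or below a variable of $L_a$. So $L_a^u\mu'$ is $L_a^u\mu$ with $W$ put at exactly these places $\alpha$. Both sides of each equation are therefore changed in the same way, and $\mu'$ is a unifier.

Hence $\mu'=\mu\delta$ for some $\delta$, and $\tau\delta=W$. It follows that $\tau$ is a variable. Every vertex with $S$-value $\tau$ holds $W$ under $\mu'$, and so lies in $K$. ∎

Lemma 8 uses only the equations of a tree. The next lemma concerns the whole infinite graph.

For a copy $c$ and a word $w$, let $c\cdot w$ be the copy reached from $c$ by following $next$ along $w$, if it exists. Whenever $c\cdot u$ exists, define $val_c(ua,\alpha)$ to be the subterm of $L_a^{c\cdot u}\theta$ at $\alpha$, if that place exists. This is unambiguous by (1).

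**Lemma 9 (Terms absent from $G$ propagate)** *Suppose $val_c(w,\alpha)=\tau$ and $\tau$ does not occur in $G$. Then $val_c$ is defined and equal to $\tau$ on the whole component of $(w,\alpha)$ in $\Gamma$. Any mark on this component is the outermost symbol of $\tau$.*

**Proof.** If $w=\varepsilon$ then $c\cdot w=c$. If $w=ui$ then $c\cdot u$ exists and $B_i^{c\cdot u}\theta$ contains $\tau$. This atom is not in $G$, so by (1) $c\cdot w$ exists too.

By (P2), every edge and mark at $(w,\alpha)$ therefore belongs to a word $u'$ for which $c\cdot u'$ exists. Such an edge joins corresponding places under two occurrences of one variable of that copy, so its other end also has value $\tau$. Such a mark is the outermost symbol of $\tau$. Induction along paths finishes the proof. ∎

### 5.3 A reference copy

One copy near the leaves of $T$ will be used to control the deep terms of all other copies.

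**Lemma 10 (Existence of a reference copy)** *Suppose $n>N$. There is a copy $c^*$, whose subtree in $T$ has at most $N$ nodes, such that every variable of $G$ occurring in some $B_i^{c^*}\theta$ also occurs in $H^{c^*}\theta$.*

**Proof.** Call $c$ a *source* of a variable $Z$ if $Z$ occurs in some $B_i^c\theta$ but not in $H^c\theta$. By Lemma 8 the vertices with $T$-value $Z$ form one component of $\Gamma_T$. If $c$ is a source, this component contains a vertex $(ci,\cdot)$ and no vertex $(c,\cdot)$. By (P2) all its words properly extend $c$. So $c$ is a prefix of every source of $Z$, and by symmetry $Z$ has at most one source.

The variables of $G$ therefore have at most $N-1$ sources in total. Among the first $N$ nodes of $T$ in post-order, choose one which is not such a source. Its subtree lies within those $N$ nodes. ∎

Assume $n>N$ and fix such a copy. Let $S=\{w:c^*w\in T\}$. The equations of $S$ are solvable because those of $T$ are. Let $\mu$ be an mgu for them and put

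$$H^*=H^\varepsilon\mu,\qquad B_i^*=B_i^\varepsilon\mu .$$

By (2) each of these atoms has depth at most $b$ and at most $b$ variables.

For each variable $z$ of $H^*$ fix a place $q(z)$ at which it occurs in $H^*$. If $z$ also occurs at place $p$ of $B_i^*$, then Lemma 8 connects $(\varepsilon,q(z))$ to $(i,p)$. By (P1) and Lemma 9, for **every** copy $c$, sequence $\beta$ and deep term $\tau$,

$$
\tau \text{ is at place } q(z)\beta \text{ of } H^c\theta \iff \tau \text{ is at place } p\beta \text{ of } B_i^c\theta. \tag{3}
$$

The next lemma shows that (3) accounts for every deep term lying far enough down in a body atom.

**Lemma 11 (Deep terms come from the head)** *Let $c$ be any copy, and suppose a deep term is at place $\alpha$ of $B_i^c\theta$, where $|\alpha|>b$. Then $\alpha$ has a prefix $p$ at which $B_i^*$ holds a variable of $H^*$.*

**Proof.** Let $p$ be the longest prefix of $\alpha$ which is a place of $B_i^*$. It is a proper prefix, since $|\alpha|>b$. Let $\tau=val_c(i,p)$. As $\tau$ contains a deep term, it is not a variable and does not occur in $G$.

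Suppose $B_i^*$ has a predicate or function symbol $f$ at $p$. By Lemma 8 the component of $(i,p)$ in $\Gamma_S$ carries the mark $f$. By Lemma 9, $f$ is the outermost symbol of $\tau$. The entry of $\alpha$ following $p$ then selects an argument of $f$, contradicting the maximality of $p$. So $B_i^*$ holds a variable $z$ at $p$.

Suppose that $z$ does not occur in $H^*$. Let $K$ be the component of $(i,p)$ in $\Gamma_S$. By Lemma 8 it has no mark and no vertex $(\varepsilon,\cdot)$. By (P2), prefixing its words with $c^*$ gives an entire component of $\Gamma_T$, again without marks. This component has a $T$-value, because $B_i^{c^*}\theta$ is an instance of $B_i^*$. By Lemma 8 that value is a variable $Z$, and no vertex outside the component has this value. In particular $Z$ does not occur in $H^{c^*}\theta$. By Lemma 10, $Z$ does not occur in $G$.

Now apply Lemma 9 at $c^*$. On the component $K'$ of $(i,p)$ in the whole graph $\Gamma$, the function $val_{c^*}$ is constantly $Z$. So $K'$ has no mark and no vertex $(\varepsilon,\cdot)$.

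This last statement depends only on $C$, and can be used at $c$. By (P2) the component of $(ci,p)$ in $\Gamma_T$ is contained in $K'$ with its words prefixed by $c$, and it carries no mark. By Lemma 8 its $T$-value $\tau$ is a variable. This is a contradiction, so $z$ occurs in $H^*$. ∎

### 5.4 The depth bound

Put $\Delta=7N^4$.

**Theorem 12 (Depth of a derivation)** *Let $G$ be a power of the definite clause $C$. In any derivation of $G$ from $C$, every atom $H^c\theta$ and $B_i^c\theta$ has depth at most $\Delta$. Hence so does every atom of every $F_t$.*

**Proof.** If $n\leq N$ this follows from (2), so let $n>N$. Every head instance is either the head of $G$ or equal to a body instance, so only body atoms need be considered. Since $b(b+1)+N\leq\Delta$, an atom of depth greater than $\Delta$ has a deep term $\tau$ at a place $\alpha$ with $|\alpha|>b(b+1)$. Suppose some body atom does.

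*Tracing $\tau$ upwards.* By Lemma 11 and (3), $\alpha=p\beta$ and $\tau$ is at a place $q(z)\beta$ in the head of the same copy. That copy is not the root of $T$, because $\tau$ does not occur in $G$. Its head is therefore equal to a body atom of its parent. If $|q(z)\beta|>b$, repeat the argument there. The process must stop, since $T$ is finite.

List the copies visited from the top down as $c_0,\dots,c_r$. For each $j$ there are an index $i_j$, a variable $z_j$ of $H^*$ at a place $p_j$ of $B_{i_j}^*$, and a sequence $\beta_j$. The term $\tau$ is at place $q(z_j)\beta_j$ of $H^{c_j}\theta$, and

$$
|q(z_0)\beta_0|\leq b,\qquad p_j\beta_j=q(z_{j+1})\beta_{j+1}\ \ (j<r),\qquad p_r\beta_r=\alpha. \tag{4}
$$

Since $|p_j|\leq b$, it follows that $|\beta_0|\leq b$, that $|\beta_{j+1}|\leq|\beta_j|+b$, and that $|\beta_r|>b^2$.

*Finding a repetition.* Call $j$ *low* if $|\beta_h|>|\beta_j|$ for all $h$ with $j<h\leq r$. The index $r$ is low. The first low index minimises $|\beta_j|$, so there $|\beta_j|\leq b$. If $j<r$ is low, the next low index minimises $|\beta_h|$ over $h>j$. The length there is at most $|\beta_{j+1}|\leq|\beta_j|+b$.

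As $|\beta_r|>b^2$, there are more than $b$ low indices. But $H^*$ has at most $b$ variables. So there are low indices $j<j'$ with $z_j=z_{j'}$.

For $j\leq h\leq j'$ the sequence $\beta_j$ is a suffix of $\beta_h$. Indeed, if this holds for $h<j'$, then $\beta_j$ and $\beta_{h+1}$ are both suffixes of $p_h\beta_h$, and $\beta_{h+1}$ is the longer. Write $\beta_h=\gamma_h\beta_j$, with $\gamma_j$ empty. Cancelling $\beta_j$ in (4) gives

$$
p_h\gamma_h=q(z_{h+1})\gamma_{h+1}\qquad(j\leq h<j'). \tag{5}
$$

*Pumping.* Let $c$ be any copy, let $\beta$ be any sequence and let $j\leq h<j'$. Suppose $\tau$ is at place $q(z_h)\gamma_h\beta$ of $H^c\theta$. By (3) and (5) it is at place $q(z_{h+1})\gamma_{h+1}\beta$ of $B_{i_h}^c\theta$. This atom is not in $G$. So by (1) the copy $next(c,i_h)$ exists and has $\tau$ at that place of its head.

Apply this for $h=j,\dots,j'-1$. From any copy with $\tau$ at place $q(z_j)\beta$ of its head, $j'-j$ moves lead to a copy with $\tau$ at place $q(z_j)\gamma_{j'}\beta$ of its head. This is again a place of the form $q(z_j)\beta'$, so the moves can be repeated indefinitely. Starting from $c_j$ gives an infinite sequence of $next$ moves, which is impossible.

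Finally, each atom of $F_t$ has one of the atoms $H^c\theta$ or $B_i^c\theta$ as an instance, so it obeys the same bound. ∎

### 5.5 The number of variables

Clauses of bounded depth can still be arbitrarily long, so their variables must also be bounded. The symbols of $G$ have arity at most $N-1$. An atom of depth at most $\Delta$ over these symbols therefore has at most $\sum_{j\leq\Delta}(N-1)^j\leq N^\Delta$ symbol occurrences.

**Theorem 13 (Variables of a derivation)** *Let $G$ be a power of the definite clause $C$. In any derivation of $G$ from $C$, every $F_t$ has at most $2N^{\Delta+1}$ variables.*

**Proof.** Suppose first that every variable of $C$ occurs in its head. The resolvent of two definite clauses with this property has it too. So all variables of $F_t$ occur in its head, and by Theorem 12 there are at most $N^\Delta$ of them.

Otherwise some variable $Y$ of $C$ does not occur in $H$. In a leaf of $T$ the copy of $Y$ occurs in no equation, so by Lemma 2(a) it occurs in $G$. Hence $T$ has at most $N-1$ leaves.

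The first $t$ copies form a connected part of $T$. At most one edge leaves this part towards the root. The other edges leaving it lead into disjoint subtrees, each containing a leaf. So at most $N$ occurrences $o$ of the first $t$ copies appear in the equations of steps $t,\dots,n-1$.

The remaining sides of those equations belong to later copies and share no variable with $F_t$. By Lemma 2(b), each variable of $F_t$ therefore occurs in $G$ or in one of these literals $o\theta_t$. By Theorem 12 the total is at most $N+N\cdot N^\Delta\leq2N^{\Delta+1}$. ∎

## 6 Constructing the definite roots of every order

Call a clause *small* if it uses only the predicate and function symbols of $G$, has atoms of depth at most $\Delta$, and has at most $2N^{\Delta+1}$ variables. There are finitely many small clauses up to renaming, and every candidate is small.

**Algorithm 1 (All definite roots)** *The input is a definite clause $G$. For each definite candidate $C$ do the following.*

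1. *Put $P_1=\{C\}$.*
2. *Given $P_j$, let $P_{j+1}$ be the set of small resolvents of a member of $P_j$ with $C$.*
3. *Stop at the first $t$ for which $P_t=P_s$ for some $s<t$.*
4. *Put*
$$O(C)=\{j : j<s,\ G\in P_j\}\ \cup\ \{j+m(t-s) : s\leq j<t,\ G\in P_j,\ m\geq0\}.$$
5. *If $O(C)$ is non-empty, output $C$ with this finite description of $O(C)$.*

**Example 14 (Two traces of Algorithm 1)** Take the clauses $C$ and $G$ of Section 1. Then $P_j=\{p(f^j(X))\leftarrow p(X)\}$ until the depth bound is exceeded, after which $P_j$ is empty. So $O(C)=\{2\}$.

Next take the following pair, which appears in [7].

$$
\begin{aligned}
C &= p(X,Y,Z)\leftarrow p(Y,Z,X)\\
G &= p(X,Y,Z)\leftarrow p(Z,X,Y)
\end{aligned}
$$

Then $P_2=\{G\}$, $P_3$ contains only a tautology, and $P_4=P_1$. So $O(C)=\{2,5,8,\dots\}$.

**Theorem 15 (Termination, completeness and correctness of Algorithm 1)** *Algorithm 1 halts on every definite clause $G$, in time bounded by a tower of exponentials of fixed height in $N$. It outputs exactly the definite roots of $G$. For each such root $C$,*

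$$O(C)=\{n : G \text{ is an } n\text{th power of } C\},$$

*and this set is ultimately periodic.*

**Proof.** A small atom is a string of at most $N^\Delta$ symbols over an alphabet of size at most $N+2N^{\Delta+1}$. The number of small atoms is thus at most doubly exponential, and the number of small clauses at most triply exponential, in a polynomial of $N$. Each $P_j$ is a set of small clauses, so step 3 is reached within a fourfold exponential number of rounds. This gives termination and the time bound.

By Theorem 5 every definite root is among the candidates. Fix a definite candidate $C$ and continue the sequence $P_j$ indefinitely. Clearly $P_n\subseteq\mathcal L^n(\{C\})$. Conversely let $F_1,\dots,F_n=G$ be a derivation from $C$. By Theorems 12 and 13 each $F_j$ is small, so $F_j\in P_j$ by induction. Hence $G$ is an $n$th power of $C$ if and only if $G\in P_n$.

Since $P_{j+1}$ is determined by $P_j$, the sequence has period $t-s$ from index $s$ onwards. Step 4 therefore describes exactly the set of $n$ with $G\in P_n$. ∎

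### 6.1 The cost of extracting roots

Algorithm 1 is not a practical procedure. Part of its cost is unavoidable, since by Theorem 5 the output can be doubly exponential. The next theorem shows that even finding one square root is hard. The reduction makes a root act as a symmetry without short cycles. This idea is suggested by Lubiw's theorem [10] that the existence of a fixed-point-free graph automorphism is NP-complete.

**Theorem 16 (NP-completeness of $n$th roots)** *For each fixed $n\geq2$ it is NP-complete to decide whether a clause has an $n$th root. Hardness holds for function-free, non-tautological definite clauses, whether or not the root is required to be definite.*

**Proof.** *Membership.* Take a derivation of $G$ from $n$ copies of $C$. For each literal of $G$ choose one live occurrence which yields it. Let $C'\subseteq C$ consist of the literals underlying these occurrences and the two sides of each equation. Then $C'$ has at most $N+2(n-1)$ literals, each of size at most $N$.

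The same steps can be performed with $C'$, using the same equations and unifiers. By induction the live occurrences are the original live occurrences which come from $C'$. So the result is again $G$. A certificate consists of $C'$, the steps and the final renaming. It can be checked in polynomial time by representing terms as directed acyclic graphs [14].

*The reduction.* Let $\ell$ be the least prime dividing $n$. Colouring a graph with $\ell^2$ colours is NP-complete, as it is for any fixed number of colours greater than two [4]. Given a graph, orient its edges and put $A=\mathbb Z_n^2$.

Take variables $X_{u,a}$, $X_{e,a}$ and $Y_{e,a}$ for all vertices $u$, edges $e$ and $a\in A$. Take further variables $Z_0,\dots,Z_n$. Let $\bar x$ list the $X$ and $Z$ variables. Let $\pi$ fix the $X$ variables and permute the $Z$ variables in one cycle of length $n+1$. Let $R$ consist of the atoms

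$$
s_u(X_{u,a},X_{u,a+(1,0)},X_{u,a+(0,1)})\qquad\text{and}\qquad r_e(X_{u,a},X_{w,a'},X_{e,a-a'})
$$

for all vertices $u$, edges $e=(u,w)$ and $a,a'\in A$. Let $M$ consist of all atoms $m(X_{e,a},Y_{e,a})$. Put

$$G=p(\bar x)\leftarrow p(\bar x\pi),\ R,\ M.$$

*A colouring gives a root.* Write the colour of $u$ as $t_u\in\{0,\dots,\ell-1\}^2\subseteq A$. Let $\sigma$ send $X_{u,a}$ to $X_{u,a+t_u}$, send $X_{e,a}$ to $X_{e,a+t_u-t_w}$ for $e=(u,w)$, and act as $\pi^{-1}$ on the $Z$ variables. Then $\sigma^n=\pi$ and $R\sigma=R$.

For each edge, some coordinate of $t_u-t_w$ is a non-zero integer of absolute value less than $\ell$. It is therefore coprime to $n$. So every cycle of $\sigma$ on the variables $X_{e,a}$ has length $n$. Let $M'\subseteq M$ contain one atom for each such cycle. Then $p(\bar x)\leftarrow p(\bar x\sigma),R,M'$ is a definite $n$th root of $G$.

*The form of an arbitrary root.* Let $C$ be any $n$th root of $G$. By Lemma 3 all its positive literals have predicate $p$. By the same lemma, one substitution maps all its $p$-literals of a given sign to the single $p$-literal of that sign in $G$. So each $p$-literal of $C$ has distinct variables as arguments, and a variable shared by two $p$-literals of the same sign has the same position in both. In particular two $p$-literals with the same sign and the same set of variables are equal.

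Let $l$ be the literal resolved upon in the last copy. It is a $p$-literal. By Lemma 3, $F_{n-1}$ has a $p$-literal with the sign of $l$. That literal survives the last step and becomes a $p$-literal of $G$, which contains all of $\bar x$. It cannot acquire a variable of the last copy which is outside $l$. Such variables are unchanged by the step, so they lie outside $\bar x$ and occur in no $p$-literal of the last copy.

Every $p$-literal of that copy therefore has exactly the variables of $l$, and so there is just one of each sign. After renaming,

$$C=p(\bar x)\leftarrow p(\bar x\sigma),\ B$$

where $\sigma$ permutes $\bar x$ and $B$ does not mention $p$. The only $n$th power of this clause is

$$p(\bar x)\leftarrow p(\bar x\sigma^n),\ B,\ B\sigma,\ \dots,\ B\sigma^{n-1},$$

with the variables outside $\bar x$ renamed apart in the $n$ copies of $B$.

*A root gives a colouring.* Comparing this power with $G$ gives $\sigma^n=\pi$ and $R=\bigcup_{j<n}B'\sigma^j$, where $B'$ is the set of $s_u$-atoms and $r_e$-atoms of $B$. Since $\pi$ fixes $B'$, it follows that $R\sigma=R$.

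The $s_u$-atoms then force $X_{u,a}\sigma=X_{u,a+t_u}$ for some $t_u\in A$ independent of $a$. The $r_e$-atoms force $X_{e,a}\sigma=X_{e,a+t_u-t_w}$.

For each edge $e$, $B$ must contain an atom $m(X_{e,a},y)$ with $y$ outside $\bar x$. Its $n$ copies have distinct second arguments. Distinct atoms of $M$ have distinct first arguments, so $t_u-t_w$ has order $n$ in $A$. If $t_u\equiv t_w \pmod \ell$, that order would divide $n/\ell$. Hence $u\mapsto t_u \bmod \ell$ is a proper colouring with $\ell^2$ colours. ∎

## 7 Implicants and background clauses

For a definite clause $D$ let $I_m(D)$ be the set of definite clauses $C$ such that some power of $C$ has at most $m$ variables and θ-subsumes $D$. This definition places no limit on the number of resolution steps or on the terms used in them.

Part 2 of the next theorem is the known subsumption theorem for definite clauses [13]. Its proof is included because the version for $\mathcal L^n$ stated in [12] fails for arbitrary clauses [7, 13].

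**Theorem 17 (Inverting implication)** *Let $D$ be a non-tautological definite clause of size $N$.*

1. *$I_m(D)$ is finite and can be computed from $D$ and $m$.*
2. *The union of the sets $I_m(D)$ is the set of all definite clauses which imply $D$.*
3. *The definite clauses which imply $D$ and have all their variables in the head form a finite set, which can be computed from $D$.*

**Proof.** (1) A clause which θ-subsumes $D$ uses only the predicate and function symbols of $D$, and its literals have size at most $N$. So the definite clauses with at most $m$ variables which θ-subsume $D$ can be listed. Apply Algorithm 1 to each.

(2) Members of $I_m(D)$ imply $D$ because resolution is sound. Conversely let the definite clause $C$ imply $D$. Replace the variables of $D$ by new constants, giving $h\leftarrow b_1,\dots,b_r$, where $h$ is not among the $b_j$. Then $h$ lies in the least Herbrand model of $C$ and the facts $b_j$ [9].

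Give these facts rank $0$. Rank the other atoms of the model by the stage at which forward chaining first produces them. An atom of positive rank is the head of a ground instance of $C$ whose body atoms have smaller rank.

Suppose a power $E$ of $C$ has a ground instance $E\gamma$ with head $h$ and body in the model. Initially $C$ itself has one. If $L\gamma$ has positive rank for some body atom $L$ of $E$, resolve $L$ with $C$. The resolvent has a ground instance of the same kind. In the multiset of ranks of the body atoms, one entry has been replaced by smaller ones, and merging can only delete entries. So the process stops, with all ranks $0$. Turning the new constants back into variables shows that the final power θ-subsumes $D$.

(3) Every power of such a clause also has all its variables in the head. If it θ-subsumes $D$, it therefore has at most $N$ variables. By part 2, the required clauses are exactly the members of $I_N(D)$ with all variables in the head. ∎

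By [11], no computable function of $C$ and $D$ can bound the value of $m$ needed in part 2. Theorem 17 shows that this one number, the count of variables in the subsuming power, is the only obstacle to deciding implication between definite clauses.

Muggleton [12, Section 7] also considers generalisation in the presence of background knowledge. The decidability in Theorem 15 is lost once a single background clause may take part in the derivation. The proof uses a theorem of Hanschke and Würtz [6] and of Devienne, Lebègue and Routier [3]. Given terms $s,s',t,t'$, it is undecidable whether the three clauses

$$p(t)\leftarrow\ ,\qquad p(s)\leftarrow p(s'),\qquad \leftarrow p(t') \tag{6}$$

are jointly unsatisfiable.

**Theorem 18 (Two clauses)** *Given definite clauses $C$, $C'$ and $G$, each with one body atom, it is undecidable whether $G\in\mathcal L^n(\{C,C'\})$ for some $n$.*

**Proof.** In (6) it may be assumed that $t$ and $t'$ share no variable. With a new variable $Z$ put

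$$
\begin{aligned}
C &= p(s,Z)\leftarrow p(s',Z)\\
C' &= p(t,f(Z))\leftarrow p(t',Z)\\
G &= p(t,f(f(Z)))\leftarrow p(t',Z).
\end{aligned}
$$

Any derivation is a chain of copies of $C$ and $C'$, and the second argument counts the copies of $C'$. A chain which yields $G$ therefore has exactly two copies of $C'$, with some number $m\geq0$ of copies of $C$ between them. The first arguments of this segment give an SLD-refutation of (6).

Conversely suppose (6) has an SLD-refutation which uses the rule $m$ times. Then the equations of the chain consisting of $C'$, then $m$ copies of $C$, then $C'$, are solvable. They involve no variable of the first copy of $t$ or of the last copy of $t'$. So the chain yields $G$. ∎

## 8 Conclusion

The completeness theorem of [12] says that a root of known order can be recovered by suitable guesses. For definite clauses this has been strengthened to a terminating computation of all definite roots and all their orders. The proof rests on the fact that an atom containing a term absent from the final clause must be resolved away. With one definite clause there is only one head to resolve it against. Any sustained growth in depth would therefore have to continue for ever.

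Several matters are not settled. For roots which are not definite, Theorem 5 and Corollary 6 apply, but decidability for unknown $n$ remains open. The proof of Lemma 9 does not cover that case, since a negative literal may have several positive partners. Powers formed with factoring have not been considered. The time bound for Algorithm 1 is well above the output size established in Theorem 5, and the exact complexity of recognising powers of a definite clause is not determined here.

## Appendix

## A Logical conventions

Constants are function symbols of arity $0$. A clause is a finite set of literals. It is *definite* if exactly one literal, the head, is positive. The *size* of an expression is its number of occurrences of predicate symbols, function symbols and variables. A clause $C$ θ-subsumes $D$ if $C\sigma\subseteq D$ for some substitution $\sigma$.

A *place* in a term or atom is the sequence of argument positions leading to a subterm. The empty place addresses the whole expression, and in Section 5 an atom counts as a subterm of itself. The *depth* of an expression is the greatest length of a place in it.

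Let $C$ and $D$ have no common variable. Let $l\in C$ and $l'\in D$ have opposite signs, and let $\delta$ be a most general unifier (mgu) of their atoms. Then $((C-\{l\})\cup(D-\{l'\}))\delta$ is a *resolvent* of $C$ and $D$. This is the definition used in [12]. Literals which become identical merge, and there is no separate factoring rule.

The following standard facts about unification are used [9, 14].

1. A solvable finite set of equations has an idempotent mgu involving only its own variables. All mgus are chosen in this way. Other choices change resolvents only by renaming.
2. If $\mu$ is an mgu of $E$ and $\delta$ is an mgu of $E'\mu$, then $\mu\delta$ is an mgu of $E\cup E'$.
3. If $\mu$ is an mgu of $E$, each non-variable subterm of $x\mu$ equals $t\mu$ for some non-variable subterm $t$ of $E$. The subterms along a branch are distinct, so the depth of $x\mu$ is at most the size of $E$.
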